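# Global convergence of Newton's method for Ambrosetti–Prodi problems: a threshold between the first two eigenvalues in dimensions two and three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the undamped Newton method for the Dirichlet problem $\Delta x+f(t,x)=0$ on a bounded Lipschitz domain of $\mathbb R^d$. We assume that $f$ is convex in $x$, that its slope lies in an interval $[a,b]$ below the second eigenvalue $\lambda_2$, and that there is a nonsingular solution. For $d\le3$ we find $b>\lambda_1$, depending only on the domain, for which the method converges from every starting point with invertible derivative. The sign of one eigenvalue at that point decides whether the limit is the stable or the unstable solution. In every dimension the same holds with $b>\lambda_1$ depending also on $a$, and whenever $2b\le\min\{a,\lambda_1\}+\lambda_2$. On every such domain with $d\ge2$ it fails for some $b<\lambda_2$.

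**Keywords:** Newton's method; Global convergence; Domain of starting points; Ambrosetti–Prodi problem; Majorizing sequence; Conservative problem

## 1. Introduction

A basic question about Newton's method for an equation $F(x)=0$,

$$x_{n+1}=N(x_n)=x_n-[F'(x_n)]^{-1}F(x_n),\qquad n\ge0,\tag{1}$$

is which starting points lead to which solution. The Newton–Kantorovich theorem [11] certifies some starting points. Ezquerro, González and Hernández-Verón [9] certify others by using higher derivatives, and they apply their criterion to a conservative problem $x''+\phi(x)=0$ with two positive solutions. The criterion rejects their starting vector $(2,\dots,2)$, although (1) converges from it to the larger solution.

For a convex scalar function with two zeros, such as the majorants of [9], the complete answer is elementary: the method converges from every noncritical point, and the sign of the derivative selects the zero. We ask when the same is true for the conservative problem

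$$\Delta x+f(t,x)=0\ \text{ in }\Omega,\qquad x=0\ \text{ on }\partial\Omega.\tag{2}$$

Here $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain with Dirichlet eigenvalues $\lambda_1<\lambda_2\le\cdots$. We define $F:H_0^1\to H^{-1}$ by $F(x)=-\Delta x-f(\cdot,x)$ and require:

**(H₁)** $f(t,\xi)$ is measurable in $t$, convex and $C^1$ in $\xi$, $f(\cdot,0)\in L^2$, and $f'=\partial_\xi f$ satisfies $a\le f'\le b$, where $a\in\mathbb R$ and $b<\lambda_2$.

**(H₂)** There is a solution $z$ of (2) at which $F'(z)$ is invertible.

These conditions include the Ambrosetti–Prodi problem [1,2] whenever it has two solutions. One of them is stable and the other is a saddle point of the energy.

Monotone convergence of (1) to the stable solution is classical [12,13,15]. It rests on the positivity of $[F'(x)]^{-1}$, which is lost at the saddle point. For some Neumann problems a uniform anti-maximum principle supports monotone iterations [3], but for Dirichlet problems that principle is not uniform in the right-hand side [6]. Global algorithms for the second solution use instead mountain pass descent [5] or a Lyapunov–Schmidt reduction with continuation [4]. We know of no earlier result that determines its domain of starting points for (1) when $d\ge2$.

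Our main result is that, for $d\le3$, the scalar picture holds for every $f$ satisfying (H₁)–(H₂), provided that $b$ does not exceed a constant larger than $\lambda_1$ that depends only on $\Omega$. Nothing is required of $f''$, of the size of $a$, or of the initial residual. We also show that the picture breaks down before $b$ reaches $\lambda_2$ on every domain with $d\ge2$.

Section 2 contains the consequences of convexity. Section 3 proves the two results just described, together with a version of the first for $d\ge4$ in which the constant depends on $a$. Section 4 gives an explicit sufficient condition in every dimension by means of a majorizing sequence. Section 5 applies it to a heated plate.

We write $v^\pm=\max\{\pm v,0\}$ and often omit the variable $t$. The Dirichlet eigenfunctions $\varphi_i$ are orthonormal in $L^2$, and $\varphi=\varphi_1>0$. Conditions (H₁)–(H₂) are assumed unless $f$ is being constructed.

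## 2. Preliminary information

For $x\in L^2$, let $L_x=-\Delta-f'(x)$ and let $\mu(x)$ be its least eigenvalue. The other eigenvalues are at least $\lambda_2-b>0$. So $L_x$ is invertible exactly when $\mu(x)\neq0$, and then

$$N(x)=L_x^{-1}\big(f(x)-f'(x)x\big)\in H_0^1 .$$

If $x_j\to x$ in $L^2$, then $f'(x_j)\to f'(x)$ boundedly and in measure, hence in norm as multiplication operators from $H_0^1$ to $L^2$. Thus $\mu$ is continuous on $L^2$, and $N$ is continuous from $\{\mu\ne0\}\subset L^2$ into $H_0^1$.

**Definition 1.** A function $x\in L^2$ is *stable*, *critical* or *unstable* if $\mu(x)$ is positive, zero or negative, respectively. A *lower solution* is an $x\in H_0^1$ with $F(x)\le0$. Newton's method is *globally convergent* if (1) converges in $H_0^1$ from every noncritical $x_0\in L^2$.

Let $R(y,x)=f(y)-f(x)-f'(x)(y-x)$. By convexity,

$$0\le R(y,x)\le|f'(y)-f'(x)|\,|y-x|,\tag{3}$$

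and $R(y,x)=0$ implies $f'(y)=f'(x)$. Also $F(y)=F(x)+L_x(y-x)-R(y,x)$. For a Newton sequence put $q_n=f'(x_n)$, $L_n=L_{x_n}$, $\delta_n=x_{n+1}-x_n$ and $r_n=R(x_n,x_{n-1})$. Then

$$F(x_n)=-r_n,\quad L_n\delta_n=r_n\quad(n\ge1),\qquad L_n(z-x_{n+1})=R(z,x_n)\quad(n\ge0).\tag{4}$$

**Lemma 2.** *Let $L=-\Delta-q$ with $q$ bounded, and let $v\in H_0^1$ satisfy $Lv\ge0$. Then $\int|\nabla v^-|^2\le\int q(v^-)^2$. If the least eigenvalue of $L$ is positive, then $v\ge0$. If it is negative and $v\ne0$, then $v^-\ne0$.*

**Proof.** For the first two assertions, test with $v^-$. For the third, test with the positive first eigenfunction of $L$. ■

Part (d) of the next theorem is the classical monotone convergence result.

**Theorem 3.**

*(a) No lower solution is critical.*

*(b) There is at most one stable solution $x^*$ and at most one unstable solution $x^{**}$. Each attracts an $L^2$-neighbourhood of itself, and $x^*<x^{**}$ if both exist.*

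*(c) If $x_0$ is not critical, all the $x_n$ are defined and have the same type as $x_0$. If they converge in $L^2$, they converge in $H_0^1$ to the solution of that type.*

*(d) If $x_0$ is stable, the sequence converges.*

**Proof.** (a) Let $x$ be a lower solution and $\psi>0$ the first eigenfunction of $L_x$. We have

$$L_x(z-x)=R(z,x)-F(x)\ge R(z,x).$$

If $\mu(x)=0$, testing with $\psi$ gives $R(z,x)=0$. Then $L_x=L_z$, against (H₂).

(b) The difference $y-x$ of two distinct solutions lies in the kernel of $-\Delta-p$, where $p\le b$ is the secant slope of $f$. So $0$ is the least eigenvalue of this operator and, say, $y>x$. Then $f'(x)\le p\le f'(y)$, so $x$ is stable and $y$ is unstable, by (a). Near a solution $y$, (3) gives

$$\|N(x)-y\|_{H^1}=\|L_x^{-1}R(y,x)\|_{H^1}=o(\|x-y\|_{H^1}).$$

Together with the continuity of $N$, this proves attraction.

(c) The sequence is defined by (a) and (4). The function $v=z-x_{n+1}$ satisfies $L_nv\ge0$ and $L_{n+1}v\ge0$. If $v\neq0$, Lemma 2 shows that each of $x_n$, $x_{n+1}$ is stable if and only if $v\ge0$. If $v=0$, then $R(z,x_n)=0$ and $L_n=L_z=L_{n+1}$. The last assertion follows from $-\Delta x_{n+1}=f(x_n)+q_n\delta_n$, the continuity of $\mu$ and (a).

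(d) By (4) and Lemma 2, $x_1\le x_2\le\dots\le z$. ■

So, when the method is globally convergent, the domains of starting points of $x^*$ and $x^{**}$ are exactly $\{\mu>0\}$ and $\{\mu<0\}$. The next lemma identifies the only possible obstruction.

**Lemma 4.** *If the method is not globally convergent, there is a two-sided Newton sequence $\{x_k\}_{k\in\mathbb Z}$ of unstable lower solutions, bounded in $H_0^1$ and with all $\delta_k\ne0$, each of whose terms is a limit point of $x_k$ as $k\to+\infty$.*

**Proof.** Take a nonconvergent sequence. It is unstable by Theorem 3. Put $e_n=x_n-z$. By (3) and (4),

$$|\Delta e_{n+1}|\le C(|e_{n+1}|+|e_n|).\tag{5}$$

Suppose that $\{e_n\}$ is unbounded in $L^2$. Choose indices $n$ along which $M_n=\|e_{n+1}\|_2=\max_{k\le n+1}\|e_k\|_2\to\infty$. By (5), along a subsequence, $e_n/M_n\to v_0$ and $e_{n+1}/M_n\to v_1\ne0$ in $H_0^1$ and a.e. We may also assume that $q_n\to p$ weak-\*, and that the normalized first eigenfunctions $\psi_n>0$ of $L_n$ converge to the first eigenfunction $\psi$ of $-\Delta-p$.

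For a.e. $t$, the bounded quotient $R(z,\xi)/|\xi-z|$ tends to $0$ as $|\xi|\to\infty$. Hence $R(z,x_n)/M_n\to0$ in $L^2$, and (4) gives

$$(-\Delta-p)v_1=0,\qquad(-\Delta-p)v_0\le0 .$$

Since $p\le b$, the least eigenvalue of $-\Delta-p$ is $0$, and both $v_0$ and $v_1$ are multiples of $\psi$. Testing (4) with $\psi_n$ and using $\mu(x_n)<0$, we get $0\le\int\psi_ne_{n+1}\le\int\psi_ne_n$. So $v_0\ge v_1>0$, and $x_n\to+\infty$ a.e. along the subsequence. Then $p=f'(\cdot,+\infty)\ge q_0$, which contradicts $\mu(x_0)<0$.

The sequence is therefore bounded in $L^2$ and, by (5), precompact in $H_0^1$. Its limit points are lower solutions, and they are unstable by Theorem 3(a). They form a compact $N$-invariant set, which contains no solution by Theorem 3(b). Take a minimal nonempty compact invariant subset. The map $N$ is onto on it and all its forward orbits are dense in it, so any two-sided orbit in it will do. ■

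## 3. Main results

We exclude the sequences of Lemma 4, for $b$ near $\lambda_1$, by following a diffusion backwards through the iterates. The probabilistic reading of Newton's method for convex equations is familiar from policy iteration [14].

### 3.1. A capacity estimate

Let $d\pi=\varphi^2dt$, $\langle v\rangle=\int v\,d\pi$ and $\mathcal Lv=\varphi^{-1}(\Delta+\lambda_1)(\varphi v)$. In $L^2(\pi)$, the operator $-\mathcal L$ has orthonormal eigenfunctions $\chi_i=\varphi_i/\varphi$ and eigenvalues $\nu_i=\lambda_i-\lambda_1$.

The operator $\mathcal L$ generates the Brownian motion $X_s$ conditioned to stay in $\Omega$, with semigroup $P_s$ and stationary law $\pi$. We write $\mathbb P_t$ and $\mathbb P_\pi$ for its law from the point $t$ and from $\pi$, and $T_O$ for the entrance time of a set $O$. We use three standard facts.

**(P₁)** For each $s>0$, the kernel of $P_s$ with respect to $\pi$ is bounded [7]. In particular, $P_1v\le C\langle v\rangle$ for $v\ge0$, with $C=C(\Omega)$.

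**(P₂)** Suppose that $v$ is bounded and continuous, $\varphi v\in H_0^1$, and $-\mathcal Lv\le g$ weakly with $g$ bounded. Then $v(X_s)+\int_0^sg(X_\sigma)\,d\sigma$ is a submartingale.

**(P₃)** For open $O$, put $p_O(t)=\mathbb E_te^{-T_O}$ and $\operatorname{cap}O=\langle p_O\rangle$. Then $P_sp_O\to p_O$ pointwise as $s\to0$, and $\sum_i(1+\nu_i)\langle p_O\chi_i\rangle^2=\operatorname{cap}O$ [10, Chapters 2 and 4].

By stationarity, $\operatorname{cap}O\to0$ if and only if $\mathbb P_\pi(T_O\le s)\to0$ for one, and then every, fixed $s>0$.

The next lemma says that the diffusion cannot be kept, with high probability, inside a succession of sets of small capacity. The dimension enters through the classical fact that Brownian paths have positive capacity when $d\le3$; see [8].

**Lemma 5.** *For $j\in\mathbb Z$, let $O_j\subset\Omega$ be open and let $V_j$ be a Borel function with $0\le V_j\le w<\infty$. Let $K_s$ be the integer-valued process that jumps from $j$ to $j-1$ at rate $V_{j-1}(X_s)$. From any initial state,*

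$$\mathbb P\big(X_s\in O_{K_s}\text{ for all }s\in[1,2]\big)\le\tfrac12+C\sup_j(\operatorname{cap}O_j)^{1/2}.$$

*Here $C=C(\Omega)$ if $d\le3$, and $C=C(\Omega,w)$ in general.*

**Proof.** Call the event $\Gamma$. With probability at least $1/2$, the process $K$ makes at most $2w$ jumps by time $1$. So (P₁) gives $\mathbb P(\Gamma)\le\frac12+C(2w+1)\sup_j\pi(O_j)$. Since $\pi(O)\le\operatorname{cap}O\le1$, this proves the general case.

Let $d\le3$ and fix $s\in[1,2]$. Let $(X',K')$ agree with $(X,K)$ up to time $s$ and continue as a conditionally independent copy. By symmetry, $\mathbb P(K_2'\le K_2)\ge\frac12$.

If $K_2'\le K_2$, then $K'$ takes the value $K_2$ at some time in $[s,2]$, because it descends by unit steps from $K_s\ge K_2$. If the copy also satisfies $\Gamma$, then $X'$ visits $O_{K_2}$ at that time. Given the whole of $(X,K)$, the path $X'_{s+\cdot}$ has law $\mathbb P_{X_s}$. Therefore, with $p_j=p_{O_j}$,

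$$\mathbb P(\Gamma)-\tfrac12\le e\,\mathbb E\,p_{K_2}(X_s).\tag{6}$$

By (P₁), the eigenfunction expansion of $P_\sigma p_j$ converges uniformly for $\sigma>0$. Apply the Cauchy–Schwarz inequality to it and let $\sigma\to0$. By (P₃), for all $j$ simultaneously,

$$\int_1^2p_j(X_s)\,ds\le(\operatorname{cap}O_j)^{1/2}Z,\qquad Z^2=\sum_i\frac1{1+\nu_i}\Big(\int_1^2\chi_i(X_s)\,ds\Big)^2 .$$

The law of $X_1$ is at most $C\pi$, and $\int_1^2\!\int_1^2e^{-\nu|s-\sigma|}\,ds\,d\sigma\le3/(1+\nu)$. Hence $\mathbb EZ^2\le3C\sum_i(1+\nu_i)^{-2}$. This is finite for $d\le3$, since $\lambda_i\ge c\,i^{2/d}$. Integrating (6) over $s\in[1,2]$ finishes the proof. ■

### 3.2. Global convergence

**Theorem 6.** *If $d\le3$, there is $b_0=b_0(\Omega)>\lambda_1$ such that Newton's method is globally convergent whenever (H₁)–(H₂) hold with $b\le b_0$. It converges to $x^*$ if $\mu(x_0)>0$ and to $x^{**}$ if $\mu(x_0)<0$. For $d\ge4$ the same holds with $b_0=b_0(\Omega,a)>\lambda_1$.*

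**Proof.** Suppose not. Then, along a sequence $\eta\downarrow0$, there are problems with $b=\lambda_1+\eta$ (and with $a$ fixed if $d\ge4$) that have a sequence $\{x_k\}_{k\in\mathbb Z}$ as in Lemma 4. Below, $o(1)$ refers to $\eta\to0$ and is uniform in the indices. From Step 2 on, $C$ depends only on $\Omega$.

*Step 1: normalization.* Iterating elliptic estimates in (5) shows that the $e_k=x_k-z$ are uniformly bounded and locally equicontinuous, with bounds that depend on the problem. The function $v=(-\Delta)^{-1}\sup_k|e_k|$ satisfies $0\le-\Delta v\le Cv$. So $v\le e^{C}e^{\Delta}v$, and (P₁) gives $\sup_k|e_k|\le C'\varphi$.

By Kato's inequality, maxima of lower solutions are lower solutions. Passing to the limit, so is $\bar x=\sup_kx_k$. Choose $D>0$ so that the continuous functions

$$u_k=\frac{\bar x-x_k}{D\varphi}\ge0$$

satisfy $\sup_{k,t}u_k(t)=1$. Note that $\inf_ku_k(t)=0$ for every $t$. Put

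$$y_k=u_k-u_{k+1}=\frac{\delta_k}{D\varphi},\qquad c_k=\langle u_k\rangle,\qquad V_k=b-q_k\ge0 .$$

If $x\ge x_k$ is a lower solution, then

$$-\Delta(x-x_{k+1})\le f(x)-f(x_k)-q_k\delta_k\le b(x-x_{k+1})+V_k\delta_k.\tag{7}$$

Taking $x=\bar x$, and using (3) and (4), we obtain

$$-\mathcal Lu_{k+1}\le\eta+V_k(u_k-u_{k+1}),\tag{8}$$

$$0\le(-\mathcal L+V_k-\eta)y_k\le|V_k-V_{k-1}|\,|y_{k-1}|.\tag{9}$$

We shall show that $c_k$ must travel from near $1$ to near $0$, and then that it cannot.

*Step 2: consequences of instability.* Call $V\ge0$ *negligible* if $\int_0^1V(X_s)\,ds\to0$ in $\mathbb P_\pi$-probability. For such $V$ we can choose $\theta=o(1)$ so that

$$\tau(V)=\min\Big\{1,\ \inf\Big\{s:\int_0^s(\eta+V)(X_\sigma)\,d\sigma\ge\theta\Big\}\Big\}$$

satisfies $\mathbb P_\pi(\tau(V)<1)=o(1)$.

Since $x_k$ is unstable, the least eigenvalue of $-\mathcal L+V_k$ is below $\eta$. By the spectral gap, its normalized eigenfunction $\psi$ satisfies $\langle\psi\rangle^2\ge1-\eta/\nu_2$. The Feynman–Kac formula gives

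$$\mathbb E_\pi e^{-\int_0^1V_k(X_s)ds}=\langle e^{\mathcal L-V_k}1\rangle\ge e^{-\eta}(1-\eta/\nu_2).$$

So the $V_k$ are negligible, uniformly in $k$.

By Lemma 2, $y_k^-$ is nonzero and has Rayleigh quotient at most $\eta$ for $-\mathcal L$. Hence $\langle y_k^-\rangle^2\ge(1-\eta/\nu_2)\langle(y_k^-)^2\rangle$. Moreover, (9) gives $y_k\ge e^\eta e^{\mathcal L-V_k}y_k\ge-e^\eta P_1y_k^-$. By the Cauchy–Schwarz inequality and (P₁), respectively,

$$\pi(y_k>0)\le\eta/\nu_2,\qquad y_k^-\le C\langle y_k^-\rangle.\tag{10}$$

*Step 3: each $u_k$ is nearly constant along a typical path.* We claim that

$$\sup_{0\le s\le1}|u_k(X_s)-c_k|\to0\quad\text{in }\mathbb P_\pi\text{-probability, uniformly in }k.\tag{11}$$

Let $\tau=\tau(V_{k-1})$. By (8) and (P₂),

$$Y_s=u_k(X_{s\wedge\tau})+\int_0^{s\wedge\tau}(\eta+V_{k-1})(X_\sigma)\,d\sigma$$

is a submartingale with values in $[0,1+\theta]$, and $\sup_{s\le1}|Y_s-u_k(X_s)|\to0$ in probability. Since $\mathbb E_\pi[Y_0(Y_1-Y_0)]\ge0$, stationarity gives

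$$\mathbb E_\pi(Y_1-Y_0)^2\le\mathbb E_\pi Y_1^2-\mathbb E_\pi Y_0^2=o(1).$$

Doob's inequalities for $Y_s-Y_0$ now show that $\sup_{s\le1}|u_k(X_s)-u_k(X_0)|\to0$ in probability. Finally,

$$2(1-e^{-\nu_2})\langle(u_k-c_k)^2\rangle\le\mathbb E_\pi\big(u_k(X_1)-u_k(X_0)\big)^2=o(1),$$

which proves (11).

*Step 4: values close to $1$ are inherited from earlier iterates.* Fix $\varepsilon\in(0,\frac14]$ and put $O_j=\{u_j>1-\varepsilon\}$. We claim that, for small $\eta$ and $l\le k$,

$$c_j\le1-2\varepsilon\ \ (l\le j\le k)\quad\text{and}\quad u_k(t)\ge1-\frac{\varepsilon}{10}\quad\Longrightarrow\quad\mathbb P_t(T_{O_l}\le2)\ge\frac14.\tag{12}$$

Start the process $(X,K)$ of Lemma 5 at $(t,k)$. By (8), $1-u_{K_s}(X_s)+\eta(2-s)$ is a nonnegative supermartingale on $[0,2]$, with initial value at most $\varepsilon/10+2\eta$. So, with probability at least $\frac9{10}-o(1)$, we have $X_s\in O_{K_s}$ for all $s\le2$.

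By (11), $\operatorname{cap}O_j=o(1)$ for $l\le j\le k$. Apply Lemma 5 with the other sets replaced by $\emptyset$. It shows that the preceding event occurs together with $K_2\ge l$ with probability at most $\frac12+o(1)$. On the rest of that event $K$ passes through $l$, so $X$ visits $O_l$. This proves (12).

If $c_j\le1-2\varepsilon$ held for all $j$, the same argument would give $\frac9{10}\le\frac12+o(1)$. As $\varepsilon$ is arbitrary, there is an index $n$ with $c_n=1-o(1)$. We keep this $n$ fixed.

*Step 5: some $c_k$ is small.* Let $\tau=\tau(V_{n-1})$. Averaging over $\pi$, we find $t$ with $u_n(t)=1-o(1)$ and $\mathbb P_t(\tau<1)=o(1)$. Choose $k$ with $u_k(t)=o(1)$.

By (7) with $x=\max\{x_k,x_{n-1}\}$, the function $v=u_n-\min\{u_k,u_{n-1}\}$ satisfies $-\mathcal Lv\le\eta+V_{n-1}$. Optional stopping, followed by (11) and (P₁), gives

$$1-o(1)=v(t)\le P_1v(t)+o(1)\le1-\min\{c_k,c_{n-1}\}+o(1).$$

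Thus $\inf_kc_k=o(1)$.

By the recurrence in Lemma 4, there is $m>n$ with $c_m<\frac18$. Let $l-1$ be the last index before $m$ with $c_{l-1}>\frac12$. By (10), $c_{l-1}-c_l=\langle y_{l-1}\rangle\le\eta/\nu_2$. So, for small $\eta$,

$$c_j\le\tfrac12\quad(l\le j\le m),\qquad c_l-c_m\ge\tfrac14.\tag{13}$$

*Step 6: $\bar V=\max_{l\le j\le m}V_j$ is negligible.* Consider the relatively closed set $E=\{\max_{l\le j\le m}u_j\ge\frac{39}{40}\}$. By (12) with $\varepsilon=\frac14$ and the strong Markov property,

$$\mathbb P_\pi(T_E\le1)\le4\,\mathbb P_\pi(T_{O_l}\le3)=o(1).$$

By (11), with probability $1-o(1)$ the path also avoids $\{u_n<\frac{39}{40}\}$ up to time $1$. Outside these two sets, $u_j\le u_n$ for $l\le j\le m$. There $x_j\ge x_n$, so $V_j\le V_n$ by convexity. Since $V_n$ is negligible, so is $\bar V$.

*Step 7: the contradiction.* Put

$$U=\sum_{k=l}^{m-1}\langle y_k^+\rangle,\qquad S=\sum_{k=l}^{m-1}|y_k|.$$

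By (13), $U\ge\frac14+\sum_{k=l}^{m-1}\langle y_k^-\rangle$. So (10) gives the pointwise bound

$$S=u_l-u_m+2\sum_{k=l}^{m-1}y_k^-\le CU .$$

Let $\tau=\tau(\bar V)$. For $l<k<m$, (9), (P₂) and (P₁) give

$$y_k(t)\le C\langle y_k^+\rangle+\mathbb E_t\big[|y_k|(X_\tau);\tau<1\big]+\mathbb E_t\int_0^\tau\big[(\eta+\bar V)(|y_k|+|y_{k-1}|)\big](X_s)\,ds .$$

Integrate over $\{y_k>0\}$ with respect to $\pi$, enlarge the domain to $\Omega$ in the last two terms, and sum over $k$. By (10),

$$U-\langle y_l^+\rangle\le\frac{C\eta}{\nu_2}\,U+\big(\mathbb P_\pi(\tau<1)+2\theta\big)\sup S=o(1)\,U .$$

This is impossible, since $U\ge\frac14$ and $\langle y_l^+\rangle\le\eta/\nu_2$. Hence the method is globally convergent, and Theorem 3 identifies the limits. ■

### 3.3. Failure below the second eigenvalue

The Ambrosetti–Prodi count of solutions holds for all $b<\lambda_2$. We now show that global convergence does not. We first construct a cycle, and then an equation that has it.

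**Lemma 7.** *Let $d\ge2$. There are a ball $B$ with $\bar B\subset\Omega$, a number $b$ with $\lambda_1(\Omega\setminus\bar B)<b<\lambda_2$, disjoint nonempty open sets $\omega_\pm\subset B$, and functions $x_0,x_1,x_2\in H_0^1\cap L^\infty$ with the following properties. The functions $\zeta_n=(\Delta+b)x_n$ are bounded and vanish outside $\omega=\omega_-\cup\omega_+$. Moreover, with uniformly positive gaps,*

$$x_0<x_1<x_2,\quad\zeta_0<\zeta_2\quad\text{on }\omega_-;\qquad x_1<x_2<x_0,\quad\zeta_1<\zeta_0\quad\text{on }\omega_+.\tag{14}$$

**Proof.** Centre $B$ at an interior zero of $\varphi_2$. By the strong maximum principle, $\varphi_2$ takes both signs in $B$. Points have zero capacity for $d\ge2$, so $\lambda_1(\Omega\setminus\bar B)<\lambda_2$ if $B$ is small. Strict domain monotonicity gives $\lambda_2<\lambda_2(\Omega\setminus\bar B)$. We can therefore solve $(\Delta+\lambda_2)v=0$ in $\Omega\setminus\bar B$ with $v=1$ on $\partial B$ and $v=0$ on $\partial\Omega$. Extend $v$ smoothly, and positively, into $B$.

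Let $G_\pm>0$ solve $-\Delta G_\pm=s_\pm$ in $B$ with zero boundary values, where $0\le s_\pm\in C_c^\infty(B\cap\{\pm\varphi_2>0\})$ and $s_\pm\ne0$. Extended by zero, $G_\pm^2$ is $C^{1,1}$. On $B\cap\{\pm\varphi_2\le0\}$, Hopf's lemma gives

$$(\Delta+\lambda_2)G_\pm^2=2|\nabla G_\pm|^2+\lambda_2G_\pm^2\ge c>0 .$$

Take provisionally $b=\lambda_2$, $x_1=-G_-^2$ and $x_2=G_+^2+\theta v$, with $\theta>0$ small. Then $\zeta_1$ and $\zeta_2$ vanish outside $B$. With uniform gaps, $x_1<x_2$ on $B$, $\zeta_2>0$ on $B\cap\{\varphi_2\le0\}$, and $\zeta_1<0$ on $B\cap\{\varphi_2\ge0\}$.

We need a perturbation remark. Fix a ball $\omega_0$ with closure in $B\cap\{\varphi_2>0\}$, and suppose that $(\Delta+\lambda_2)x=\zeta$ with $x$ and $\zeta$ bounded. If $b$ is near $\lambda_2$ and $\zeta'$ is near $\zeta$ in $L^{2d}$, then

$$(\Delta+b)\tilde x=\zeta'+\sigma$$

for some $\tilde x\in H_0^1$ uniformly near $x$ and some uniformly small $\sigma$ that vanishes outside $\omega_0$. Indeed, the eigenspace of $\lambda_2$ restricts injectively to $\omega_0$. So a small $\sigma$ makes $\zeta'-\zeta+(\lambda_2-b)x+\sigma$ orthogonal to this eigenspace. On the orthogonal complement, $(\Delta+b)^{-1}:L^{2d}\to L^\infty$ is uniformly bounded.

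Put $\omega_\pm=B\cap\{\pm\varphi_2>\varepsilon\}$ with $\varepsilon$ small. The nodal set of $\varphi_2$ has measure zero, so the remark applies to $x_1,x_2$ with $b=\lambda_2$ and $\zeta'_n=1_\omega\zeta_n$. Next take $x_0$ to be a large positive multiple of $\varphi_2$. Then $\zeta_0=0$ and (14) holds. Finally, apply the remark to all three functions, with $\zeta'=\zeta$ and $b$ slightly below $\lambda_2$. ■

**Theorem 8.** *Let $d\ge2$. There are $g\in C_c^\infty(\Omega)$ and $f_0\in C^\infty(\mathbb R)$, with*

$$f_0''>0,\qquad-\infty<f_0'(-\infty)<\lambda_1<f_0'(+\infty)<\lambda_2,$$

*such that $f(t,\xi)=f_0(\xi)+g(t)$ satisfies (H₁)–(H₂) and $N$ maps three disjoint closed balls of $L^\infty$ cyclically into one another. In particular, Newton's method diverges from every point of these balls.*

**Proof.** We use the data of Lemma 7, with indices modulo $3$. On $\omega_-$ define the affine functions of $\xi$

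$$l_0=\zeta_1+M^2(\xi-x_1),\qquad l_1=\zeta_2+M(\xi-x_2),\qquad l_2=\zeta_0 .$$

On $\omega_+$ use the same formulas with every index raised by one. Then $l_n(x_{n+1})=\zeta_{n+1}$. By (14), for large $M$, the function $l_n$ is the smallest of the three at $\xi=x_n$, with a uniform gap. Fix such an $M$ with $b-M^2<\lambda_1$.

With $H(\xi)=M^2\min\{\xi,0\}$, we can write on $\omega$

$$h(t,\xi):=\min_nl_n=k(t)+\big(1-\tfrac1M\big)H(\xi-\kappa_1(t))+\tfrac1MH(\xi-\kappa_2(t)).$$

Here $k,\kappa_1,\kappa_2$ are bounded and $|x_n-\kappa_i|\ge2\varepsilon$ for some $\varepsilon\in(0,1)$. Outside $\omega$, define $h$ by the last expression with $k=0$ and $\kappa_1=\kappa_2=-A-1$. The constant $A>1+\max_n\|x_n\|_\infty$ is specified below.

Let $\mathcal B_n$ be the closed $L^\infty$ ball with centre $x_n$ and radius $\varepsilon$. These balls are disjoint. Let $\mathcal Q$ be the set of potentials with $b-M^2\le q\le b$ and $q=b$ outside $B$. For $q\in\mathcal Q$, the first eigenvalue of $-\Delta-q$ is at most $\lambda_1(\Omega\setminus\bar B)-b<0$, and the second is at least $\lambda_2-b>0$. So the inverses are uniformly bounded from $L^{2d}$ to $L^\infty$. By a Neumann series, they change little when $q$ changes little in $L^{2d}$.

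For the equation $(\Delta+b)x=h(t,x)$, the Newton map is therefore defined on $\mathcal B_n$, and it is identically $x_{n+1}$ there. We now modify the equation twice.

First replace $h$ by $k+H(\xi-\kappa)$, where $\kappa$ equals $\kappa_1$ and $\kappa_2$ on alternating parallel slabs, in proportions $1-\frac1M$ and $\frac1M$. The potential and the right-hand side of the linear problem for $N(x)$ do not depend on $x\in\mathcal B_n$. As the slabs shrink, they converge weak-\* to the previous ones. Since $(-\Delta)^{-1}$ is compact on $L^\infty$, the solutions converge uniformly. We fix slabs for which $\|N(x)-x_{n+1}\|_\infty\le\varepsilon/2$ on $\mathcal B_n$.

Next approximate $k$ and $\kappa$, boundedly and a.e., by $\tilde k,\tilde\kappa\in C_c^\infty(\Omega)$. Replace $H$ by

$$\tilde H(\xi)=-M^2\alpha\log(1+e^{-\xi/\alpha}),\qquad\alpha>0\text{ small}.$$

Then $0<\tilde H'<M^2$, $\tilde H''<0$ and $|\tilde H-\xi\tilde H'|\le M^2\alpha$. Uniformly on $\mathcal B_n$, the data of the linear problem change little in $L^{2d}$. So $N(\mathcal B_n)\subset\mathcal B_{n+1}$ still holds.

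It remains to check (H₂). Let $\|x\|_\infty\le A$. Up to errors that are small in $L^{2d}$, the linear problem for $N(x)$ has its potential in $\mathcal Q$, and its right-hand side vanishes outside $\omega$ and is bounded independently of $A$. So, if $A$ was chosen large enough, $N$ maps $\{\|x\|_\infty\le A\}$ into itself. It is continuous and compact there for the $L^2$ topology. Schauder's theorem gives a fixed point, which is a solution with invertible derivative.

The translation $x\mapsto x-\tilde\kappa$ conjugates Newton maps. It brings the equation to the stated form, with $f_0(\xi)=b\xi-\tilde H(\xi)$ and $g=(\Delta+b)\tilde\kappa-\tilde k$. ■

Let $b^*(\Omega)$ be the supremum of the numbers $b<\lambda_2$ such that Newton's method is globally convergent for every $f$ satisfying (H₁)–(H₂) with this $b$ and any $a$. Theorems 6 and 8 give the following.

**Corollary 9.** *For every bounded connected Lipschitz domain in $\mathbb R^2$ or $\mathbb R^3$,*

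$$\lambda_1<b^*(\Omega)<\lambda_2 .$$

## 4. A particular result with explicit constants

The constant in Theorem 6 is not explicit. We now obtain an explicit range from a majorizing sequence. Suppose that

$$2b\le\min\{a,\lambda_1\}+\lambda_2.\tag{15}$$

Enlarging $[a,b]$, we may assume that $a\le\lambda_1$ and $\gamma:=\lambda_2-b=b-a$. For $a\le q\le b$ put

$$W=\frac{\lambda_2-q}{\gamma}\in[1,2],\qquad\|v\|_W^2=\int Wv^2,\qquad\ell(v)=\sqrt2\int\varphi v .$$

Since $\lambda_2-\lambda_1\le2\gamma$, every $v\in H_0^1$ satisfies

$$Q(v):=\int\big(|\nabla v|^2-qv^2\big)\ge\gamma\big(\|v\|_W^2-\ell(v)^2\big).\tag{16}$$

The next lemma takes the place of the anti-maximum principle.

**Lemma 10.** *Let $v\in H_0^1$ satisfy $(-\Delta-q)v=r$ with $0\le r\in L^2$, and suppose that $v=0$ or $v^-\ne0$. With $\rho=\|r/(\gamma\sqrt W)\|_2$,*

$$\ell(v)+\|v\|_W\le\frac{1+\sqrt3}2\,\rho,\qquad\ell(v)\le\frac\rho{\sqrt2}.$$

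**Proof.** We may assume that $v^-\ne0$. By Lemma 2, $Q(v^-)\le0$, so (16) gives $\|v^-\|_W\le\ell(v^-)$.

Put $P=\|v^+\|_W$, $T=\ell(v^+)$ and $u=v^+-Tv^-/\ell(v^-)$, so that $\ell(u)=0$. Since $\|v^-\|_W\ge\ell(v^-)/\sqrt2$, we have

$$\gamma\big(P^2+\tfrac12T^2\big)\le\gamma\|u\|_W^2\le Q(u)\le Q(v^+)=\int rv^+\le\gamma\rho P .$$

Thus $(P-\rho/2)^2+T^2/2\le\rho^2/4$. It follows that $T\le\rho/\sqrt2$ and $P+T\le(1+\sqrt3)\rho/2$. Finally, $\ell(v)\le T$ and $\ell(v)+\|v\|_W\le P+T$. ■

**Theorem 11.** *Under (H₁), (H₂) and (15), Newton's method is globally convergent in every dimension. If $x_0$ is unstable, let $W_n$ be the weight of $q_n$ and put*

$$\vartheta=\frac{1+\sqrt3}{2\sqrt2},\qquad s_n=\ell(x_n)+\vartheta\|\delta_{n-1}\|_{W_{n-1}}.$$

*Then $s_n$ decreases to $s^*=\ell(x^{**})$ and, for $n\ge1$,*

$$\|x_{n+1}-x_n\|_2\le30(s_n-s_{n+1}),\qquad\|x^{**}-x_n\|_2\le30(s_n-s^*).$$

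**Proof.** By Theorem 3, we may assume that all the $x_n$ are unstable. Put $\sigma_n=\|\delta_n\|_{W_n}$. By (3), $r_n\le\gamma|W_n-W_{n-1}|\,|\delta_{n-1}|$. Since the weights lie in $[1,2]$, we have $(W_n-W_{n-1})^2\le\frac12W_nW_{n-1}$. Hence $\|r_n/(\gamma\sqrt{W_n})\|_2\le\sigma_{n-1}/\sqrt2$.

By (4) and Lemma 2, Lemma 10 applies to $\delta_n$. It gives $\ell(\delta_n)+\sigma_n\le\vartheta\sigma_{n-1}$, and therefore

$$s_n-s_{n+1}\ge(1-\vartheta)\sigma_n\ge\tfrac1{30}\|\delta_n\|_2 .$$

To bound $s_n$ from below, let $v=z-x_n$. Since $L_{n-1}v\ge0$, Lemma 2 shows that $v=0$ or $v^-\ne0$. Also $(-\Delta-p)v=r_n$, where $p\in[a,b]$ is the secant slope of $f$ between $x_n$ and $z$. The second inequality of Lemma 10 gives

$$\ell(v)\le\frac{\|r_n\|_2}{\gamma\sqrt2}\le\frac{\sigma_{n-1}}{\sqrt2}\le\vartheta\sigma_{n-1}.$$

So $s_n\ge\ell(z)$. Thus $\{-30s_n\}$ is a convergent majorizing sequence for $\{x_n\}$ in $L^2$, and Theorem 3(c) completes the proof. ■

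## 5. Application: a conservative problem

Consider the analogue, for a square plate, of the heated rod in [9]. On $\Omega=(0,1)^2$ we have $\lambda_1=2\pi^2$ and $\lambda_2=5\pi^2$. So (15) covers every nondecreasing convex $C^1$ law of heat generation with slope at most $5\pi^2/2=24.67\ldots$. For example, take

$$f(\xi)=24\log(1+e^{\xi-3}).$$

The zero function is a lower solution. The function $4t_1(1-t_1)$ is an upper solution, because $f(1)<8$. Hence there is a solution with values in $[0,1]$. It is stable, since $f'(1)<3<\lambda_1$, so (H₂) holds.

Large constants are unstable. By Theorems 3 and 11, there are therefore exactly two solutions $x^*<x^{**}$, and their domains of starting points in $L^2$ are $\{\mu>0\}$ and $\{\mu<0\}$.

For a constant starting function $c$ we have $\mu(c)=2\pi^2-f'(c)$, which vanishes only at

$$c_0=3+\log\frac{2\pi^2}{24-2\pi^2}=4.533\ldots$$

So Newton's method converges to $x^*$ from every $c<c_0$ and to $x^{**}$ from every $c>c_0$. This includes starting points arbitrarily far from both solutions and arbitrarily close to the critical set.

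**Remark 12.** We have not determined $b^*(\Omega)$, nor whether $b^*(\Omega)>\lambda_1$ when $d\ge4$. The restriction $d\le3$ enters only through Lemma 5. Our hypotheses exclude the turning point, where the two solutions merge, and laws of unbounded slope, such as the cubic of [9].
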